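# A Threshold at √2 for Separating Euclidean Clusters by Distances to Bounded Subsets

Claude

*Autonomous unpublished manuscript*

An ADC map sends each observation to its distances from a few subsets of the data. Cowen and Priebe showed that keeping $g$ separable clusters linearly separable takes between $\log_2 g$ and $g-1$ subsets in the worst case. We close this gap for subsets whose sizes are bounded independently of the sample size and the ambient dimension: the answer is $g-1$. We then strengthen the hypothesis by a separation factor $\lambda$ and find a sharp threshold. In Euclidean space, with separation by successive hyperplane cuts, the worst-case number of subsets is at least $\lfloor 2g/3\rfloor$ for $\lambda\le\sqrt2$, is $2g/3+O(\log g)$ at $\lambda=\sqrt2$, and is $(1+o(1))\log_2 g$ for every fixed $\lambda>\sqrt2$. In $\ell_p$, $1<p<\infty$, the same jump occurs at $\max(2,2^p-2)^{1/p}$.

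**THE PROBLEM.** Let $X$ be a set of $n$ points in $\ell_p^d$, partitioned into clusters $C_1,\dots,C_g$, $g\ge2$. Write $\operatorname{dist}(x,D)=\min_{z\in D}\|x-z\|$. Nonempty subsets $D_1,\dots,D_s$ of $X$ define the *ADC map* (approximate distance clustering map)
$$x\mapsto(\operatorname{dist}(x,D_1),\dots,\operatorname{dist}(x,D_s)).$$
Cowen and Priebe [1] adapted these maps from the embeddings of [2, 3] in order to preserve clusters when $d$ is very large. We ask how small $s$ can be when the clusters are known and must remain separated in the image.

DEFINITION. Let $\lambda\ge1$. The clusters are *$(k,\lambda)$-separable* if each $C_j$ contains a nonempty *witness* $W_j$ of at most $k$ points such that
$$\operatorname{dist}(z,W_j)>\lambda r_j\quad\text{for all }z\in X\setminus C_j,\qquad\text{where } r_j=\max_{x\in C_j}\operatorname{dist}(x,W_j).$$
We call $r_j$ the *radius* of $C_j$.

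The cases $\lambda=1$ and $\lambda=2$ are the $k$-separable and $k$-clusterable data of [1]. (There a witness has exactly $k$ points, and observations may repeat. Our examples have one-point witnesses, which can be repeated $k$ times.)

DEFINITION. Finite sets $Y_1,\dots,Y_g\subset\mathbb R^s$ are *linearly separable* if $g-1$ successive hyperplane cuts, each dividing one existing region in two, put them in different open regions. They are *fully separable* if there are at most $g-1$ hyperplanes such that every $Y_j$ lies strictly on one side of each, and every two of the sets lie on opposite sides of at least one.

The second property implies the first. The wording of [1] admits either reading, so we treat both.

The size of the subsets must be limited for the question to have content. If $D_t$ is the union of all clusters whose binary label has a zero in position $t$, then $\lceil\log_2g\rceil$ coordinates separate any partition whatever, by storing the data. The method of [1] is meant to use small subsets. We impose only the following weak limit.

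DEFINITION. Let $f=f_p(g,k,\lambda)$ be the least $s$ for which there is an $m$, *independent of $n$ and $d$*, with this property: any $g$ clusters in $\ell_p^d$ that are $(k,\lambda)$-separable have linearly separable images under some ADC map with at most $s$ subsets of at most $m$ points each. Define $f^*\ge f$ in the same way with full separability.

*Earlier bounds.* In this notation, [1] gives the following.

THEOREM (Cowen and Priebe). *We have $\lceil\log_2g\rceil\le f\le f^*\le g-1$. If every subset must be a single point, $g-1$ subsets can be necessary.*

The upper bound uses $W_1,\dots,W_{g-1}$, and both lower bounds use $g$ equidistant points. These arguments work for every $p$ and $\lambda$. Cowen and Priebe ask which data can be represented in fewer dimensions. They also record a question of Steele about criteria that do not depend on the norm.

We know of no later improvement of either bound. Marchette and Priebe [4] study the number of distinct radii needed to cover a class by balls. Nearest neighbor condensing [5, 6] also classifies by distances to a subset, but the size bound of [6] is exponential in the doubling dimension. Our hypothesis with $k=1$ is the margin condition of [7], with a data point in place of the centroid. The factor 2 appears as a computational threshold in [7] and, for a related condition, in [8]. These works do not address the number of ADC coordinates.

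Our result is the following. Put
$$\lambda_p=\max(2,\,2^p-2)^{1/p},$$
so that $\lambda_2=\sqrt2$. Implied constants depend only on $p$ and $\lambda$, and asymptotic statements are for large $g$.

MAIN THEOREM. *Let $1<p<\infty$ and $k\ge1$.*

1. *If $\lambda=1$, then $f=f^*=g-1$.*
2. *If $1\le\lambda\le\lambda_p$, then $f^*\ge f\ge\lfloor2g/3\rfloor$.*
3. *If $\lambda=\lambda_p$, then $f=2g/3+O(\log g)$.*
4. *If $\lambda>\lambda_p$, then $f=\log_2g+O(\sqrt{\log g\,\log\log g})$ and $f^*=O(\log g)$.*
5. *If $\lambda\ge2$, then $f=\lceil\log_2g\rceil$ and $f^*\le f+1$.*

*For $p=1$ and $p=\infty$, statements 1 and 5 hold, and $f\ge\lfloor2g/3\rfloor$ for every $\lambda<2$.*

In the lower bounds, two points of different clusters receive the same image. These bounds therefore apply to every classifier, linear or not.

## OVERVIEW OF THE METHOD

To use few coordinates, each subset must serve many clusters. The difficulty is that a point $z$ included for a small cluster may be nearer to parts of a large cluster than the large cluster's own witness is. On those parts the coordinate reports only the distance to $z$.

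Above $\lambda_p$, a bounded number of extra points from the large cluster will shield all of it from $z$. The extra points may disturb other clusters, which must be shielded in turn. We do not need this process to stop. We keep the distances from several consecutive rounds and add them so that the disturbances telescope.

At or below $\lambda_p$, shielding can be impossible. In Euclidean space the obstruction is a regular simplex of side 1 with one vertex reflected in the opposite facet. The vertex and its reflection are slightly more than $\sqrt2$ apart. Copies of this figure at many scales force each coordinate to serve only one scale.

Theorem 1 proves statement 5, and Theorems 2 and 3 prove statement 4. The examples in Theorems 4 and 5 prove statements 1 and 2. Theorem 6 completes statement 3.

## MEASURES OF SHIELDING

In this section $1\le p<\infty$. Put $K=\max(1,2^{p-2})$, so that $\lambda_p^p=4K-2$, and write $t_+=\max(t,0)$.

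We use one known inequality. Let $U,U',V,V'$ be independent, finitely supported random vectors in $\ell_p$, with $U'$ distributed as $U$ and $V'$ as $V$. Then
$$\mathbb E\|U-U'\|^p+\mathbb E\|V-V'\|^p\le2K\,\mathbb E\|U-V\|^p.\tag{1}$$
For $p\le2$ this is the generalized roundness inequality, in the sense of Enflo [9]. For $p>2$ it is due to Bartal, Linial, Mendel, and Naor. Both cases are stated in [10, Corollary 7] for uniform distributions on two sequences of equal length. Repeating terms and passing to a limit gives (1).

LEMMA 1. *Let $\lambda\ge\lambda_p$, and put*
$$\Delta=\frac{\lambda^p-\lambda_p^p}{4K},\qquad \psi(R)=R-\tfrac18(1-R)_+^2-\Delta.$$
*For each $\epsilon>0$ there is $M=M(p,\lambda,\epsilon)$ with the following property. Let $A$ be a finite subset of the closed unit ball about $c$, with $c\in A$, and let $\|z-c\|\ge\lambda$. Then some $Q\subset A$ with $c\in Q$ and $|Q|\le M$ satisfies*
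$$\operatorname{dist}(x,Q)^p\le\psi(\|x-z\|^p)+\epsilon\qquad\text{for all }x\in A.$$

*Proof.* Let $0\le R\le1+\Delta$, and let $U$ be supported on points $x\in A$ with $\|x-z\|^p\le R$. Put $u=(1-R)_+/8$. Let $V$ equal $z$ with probability $\frac12+u$ and $c$ otherwise. Then
$$\mathbb E\|V-V'\|^p\ge(\tfrac12-2u^2)(4K-2+4K\Delta),$$
$$2K\,\mathbb E\|U-V\|^p\le K(R+1)-16Ku^2.$$
By (1),
$$\mathbb E\|U-U'\|^p\le R+(K-1)(R-1)-(8K+4)u^2-2K\Delta(1-4u^2).$$
Since $R-1\le\Delta$ and $u\le\frac18$, it follows that
$$\mathbb E\|U-U'\|^p\le R-8u^2-\Delta=\psi(R).\tag{2}$$

The function $\psi$ is increasing and $\frac54$-Lipschitz on $[0,\infty)$, and $\psi(1+\Delta)=1$. Thus $c$ serves every $x$ with $\|x-z\|^p>1+\Delta$.

Divide $[0,1+\Delta]$ into $\lceil4(1+\Delta)/\epsilon\rceil$ equal intervals, and sort the remaining points into classes according to the interval containing $\|x-z\|^p$. Consider a nonempty class, whose interval has right endpoint $R$. By (2), $0\le\psi(R)\le1$. Choose a maximal subset of the class in which the $p$th powers of all mutual distances exceed $\psi(R)+\epsilon/2$. If it has $v$ points, then (2), applied to its uniform distribution, gives
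$$(1-1/v)(\psi(R)+\epsilon/2)\le\psi(R).$$
Hence $v\le1+2/\epsilon$.

Let $Q$ consist of $c$ and all the chosen points. By maximality, each $x$ in the class just considered has
$$\operatorname{dist}(x,Q)^p\le\psi(R)+\epsilon/2\le\psi(\|x-z\|^p)+\epsilon.\qquad∎$$

We now shield repeatedly.

DEFINITION. An *$M$-chain* is a sequence $P_0\subset P_1\subset\cdots\subset X$ with $P_0=\bigcup_jW_j$ and $|P_t|\le gk(1+Mgk)^t$. For $x\in C_j$, put $\alpha_t(x)=\operatorname{dist}(x,P_t\cap C_j)$. Thus
$$r_j\ge\alpha_0(x)\ge\alpha_1(x)\ge\cdots\ge0.$$

LEMMA 2. *Let the clusters be $(k,\lambda)$-separable.*

(a) *If $\lambda>\lambda_p$, there are $\gamma>0$ and $M$, depending only on $p,\lambda$, and an $M$-chain such that*
$$\alpha_{t+1}(x)\le\|x-z\|-\gamma r_j\qquad(x\in C_j,\ z\in P_t\setminus C_j).\tag{3}$$

(b) *If $\lambda=\lambda_p$ and $0<\theta<1$, there is $\kappa=\kappa(p,\theta)>0$ with the following property. For each $\eta>0$ there is an $M$-chain, with $M=M(p,\theta,\eta)$, such that for the same $x$ and $z$,*
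$$\alpha_{t+1}(x)\le\|x-z\|+\eta r_j-\kappa\,(\theta r_j-\|x-z\|)_+.\tag{4}$$

*Proof.* If $r_j=0$, then $\alpha_t=0$ on $C_j$ and both inequalities are trivial.

Given $P_t$, consider each $j$ with $r_j>0$, each $c\in W_j$, and each $z\in P_t\setminus C_j$. Apply Lemma 1, with $r_j$ as the unit of length, to the points of $C_j$ within $r_j$ of $c$. Add all the resulting sets $Q$ to $P_t$ to form $P_{t+1}$. This adds at most $Mgk|P_t|$ points.

For $x\in C_j$, the numbers $a=\alpha_{t+1}(x)/r_j$ and $b=\|x-z\|/r_j$ now satisfy $a\le1$ and $a^p\le\psi(b^p)+\epsilon$. For $\beta>0$ put $h(\beta)=(1+\beta)^{1/p}-1$. Since $(a^p+\beta)^{1/p}-a$ is nonincreasing in $a$, the inequality $a^p\le b^p-\beta$ implies $a\le b-h(\beta)$.

For (a), take $\epsilon=\Delta/2$ and $\gamma=h(\Delta/2)$.

For (b), take $\beta=(1-\theta^p)^2/16$, $\kappa=h(\beta)$, and $\epsilon=\min(\beta,\eta^p)$. We always have $a^p\le b^p+\eta^p$, so $a\le b+\eta$. If $b\le\theta$, then $a^p\le b^p-\beta$, so $a\le b-\kappa\le b-\kappa(\theta-b)$. ∎

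## THE ALGORITHM

The constructions take the clusters and their witnesses as input. Number the clusters so that $r_1\le\cdots\le r_g$. The *label* of $C_j$ is the binary expansion of $j-1$, written with $\lceil\log_2g\rceil$ digits, most significant first.

With the factor 2, no shielding is needed.

THEOREM 1. *In any metric space, $(k,2)$-separable clusters have linearly separable images under an ADC map with $\lceil\log_2g\rceil$ subsets of at most $gk$ points. One more such subset makes the images fully separable.*

*Proof.* Let $x\in C_j$ and $z\in X\setminus C_j$. Some point of $W_j$ is within $r_j$ of $x$ and more than $2r_j$ from $z$. Hence $\|x-z\|>r_j$.

Let $D_t$ be the union of the witnesses of the clusters whose $t$th digit is 0. On $C_j$, the function $\operatorname{dist}(\cdot,D_t)$ is at most $r_j$ if the digit is 0, and exceeds $r_j$ if it is 1. Among clusters that share their first $t-1$ digits, those with $t$th digit 0 have radii no larger than the others. A cut perpendicular to the $t$th axis therefore divides the two kinds. Proceeding digit by digit isolates every cluster.

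Finally, put $D_0=\bigcup_jW_j$. The difference $\operatorname{dist}(\cdot,D_t)-\operatorname{dist}(\cdot,D_0)$ is zero where the $t$th digit is 0 and positive elsewhere. This gives full separability. ∎

Above $\lambda_p$, every union of clusters is cut out by a half-space in a bounded number of coordinates.

THEOREM 2. *Let $1\le p<\infty$ and $\lambda>\lambda_p$. Divide $(k,\lambda)$-separable clusters in $\ell_p^d$ into two nonempty families, with unions $A$ and $B$. Then $A$ and $B$ have linearly separable images under an ADC map with $O(1)$ subsets of size $(gk)^{O(1)}$. Consequently $f^*=O(\log g)$.*

*Proof.* Take the chain of Lemma 2(a) and let $T=\lceil1/\gamma\rceil$. For $0\le t\le T$ use the coordinates
$$a_t=\operatorname{dist}(\cdot,P_t\cap A),\qquad b_t=\operatorname{dist}(\cdot,P_t\cap B).\tag{5}$$
On a cluster $C_j\subset A$ we have $a_0\le r_j$, and (3) gives $a_{t+1}\le b_t-\gamma r_j$. Thus
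$$\sum_{t=0}^T(a_t-b_t)=a_0+\sum_{t=0}^{T-1}(a_{t+1}-b_t)-b_T\le(1-T\gamma)r_j-b_T<0.$$
By symmetry the sum is positive on $B$. Applying this once for each digit of the labels gives full separability. ∎

To reduce the leading constant to 1, we let many digits share the rounds of shielding. The labels are replaced by words of an error-correcting code. The use of such codes as class labels is familiar from [11].

THEOREM 3. *Let $1\le p<\infty$ and $\lambda>\lambda_p$, and put $E=\sqrt{\log g\,\log\log g}$. Any $(k,\lambda)$-separable clusters in $\ell_p^d$ have linearly separable images under an ADC map with $\log_2g+O(E)$ subsets of size $(gk)^{O(E)}$.*

*Proof.* Take the chain of Lemma 2(a). For a positive integer $H$, put $w=\lfloor2H/\gamma\rfloor+1$. Let $L$ be the least positive integer with
$$LH\ge\log_2g+2w\log_2(LH+1).$$
A Hamming ball of radius $2w-1$ in $\{0,1\}^{LH}$ has at most $(LH+1)^{2w}$ elements. Greedy selection [12] therefore gives subsets $S_1,\dots,S_g$ of $\{0,\dots,L-1\}\times\{1,\dots,H\}$ whose pairwise symmetric differences have size at least $2w$. Number them in order of nonincreasing size. Then
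$$|S_i\setminus S_j|\ge w\qquad\text{for }i<j.$$

Use the coordinates $e_t=\operatorname{dist}(\cdot,P_t)$ for $0\le t<L$, together with $y_{t,u}=\operatorname{dist}(\cdot,D_{t,u})$ for $(t,u)\in\bigcup_jS_j$, where
$$D_{t,u}=P_t\cap\bigcup\{C_j:(t,u)\in S_j\}.$$
By (3), $\alpha_{t+1}\le e_t\le\alpha_t$ on $X$. For $i<g$, consider the linear function of the coordinates
$$F_i=\sum_{(t,u)\in S_i}(y_{t,u}-e_t).$$
All its terms are nonnegative.

On $C_i$, the term indexed by $(t,u)$ is at most $\alpha_t-\alpha_{t+1}$. Each $t$ occurs at most $H$ times, so $F_i\le Hr_i$.

On $C_j$ with $j>i$, inequality (3) shows that each term with $(t,u)\in S_i\setminus S_j$ is at least $\gamma r_j-(\alpha_t-\alpha_{t+1})$. If $r_j>0$, then
$$F_i\ge(\gamma w-H)r_j>Hr_j\ge Hr_i.$$
If $r_j=0$, then $r_i=0$, each $e_t$ vanishes on $C_j$, and these terms are positive. Again $F_i>Hr_i$.

Thus one hyperplane separates $C_i$ from all later clusters, and $g-1$ successive cuts suffice.

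At most $LH+L$ coordinates were used. Take $H=\lceil\sqrt{\log g/\log\log g}\,\rceil$. Then $LH=\log_2g+O(E)$ and $L=O(E)$. Every subset lies in $P_{L-1}$, which gives the size bound. ∎

## EXAMPLES

Each cluster in this section consists of a *center*, which is its witness, and $N$ *satellites*. A satellite is *unused* if it belongs to none of the subsets defining the ADC map.

We work with $p<\infty$. Every finite metric space embeds isometrically in some $\ell_\infty^d$, so the examples for $p=1$ also serve for $p=\infty$.

*Separability alone.* The upper bound of [1] cannot be improved even if each subset may be almost as large as a cluster.

THEOREM 4. *For all $g\ge2$, $N\ge1$, and $1\le p\le\infty$, there are $g$ clusters of $N+1$ points in some $\ell_p^d$ that are $(1,1)$-separable and have the following property. Every ADC map with at most $g-2$ subsets of at most $N$ points sends two points of different clusters to the same image.*

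*Proof.* Take standard basis vectors $e_{j,\nu}$ for $1\le j\le g$ and $0\le\nu\le N$. The satellites of $C_j$ are $e_{j,1},\dots,e_{j,N}$, and its center is
$$c_j=(2j)^{1/p}e_{j,0}+e_{j,1}+\cdots+e_{j,N}.$$
The distances are as follows.

| Pair | $p$th power of the distance |
|---|---|
| two satellites | $2$ |
| $c_j$ and a satellite of $C_j$ | $N+2j-1$ |
| $c_j$ and any other satellite | $N+2j+1$ |
| $c_i$ and $c_j$, $i\ne j$ | $2N+2i+2j$ |

Thus $\{c_j\}$ is a witness for $C_j$.

Suppose that $s\le g-2$ subsets are given, and that $s'$ of them contain a satellite. These subsets contain at most $s'N$ satellites in all, so at most $s'$ clusters have no unused satellite. Discard those clusters. Each of the other $s-s'$ subsets consists of centers. For each, discard the cluster of its center of least index. At least two clusters remain, and we take an unused satellite from each of two.

A subset containing a satellite is at distance $2^{1/p}$ from both points. A subset of centers with least index $j$ is at distance $(N+2j+1)^{1/p}$ from both, because neither point lies in $C_j$ and no later center is closer. The two images coincide. ∎

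*Separation up to the threshold.* We first construct the reflected simplex in $\ell_p$. Sign vectors are used in a similar way in [10] to show that (1) is sharp.

LEMMA 3. *Let $1<p<\infty$ and $1\le\lambda\le\lambda_p$, or let $p=1$ and $1\le\lambda<2$. For each even $N\ge2$ there are points $c,x_1,\dots,x_N$ in some $\ell_p^d$, at mutual distance $1$, such that*
$$\|c\|>\lambda,\qquad\|x_1\|=\cdots=\|x_N\|=a,\qquad\tfrac12\le a^p<1.$$

*Proof.* Let $\Omega$ be the set of vectors in $\{-1,1\}^N$ with sum zero, with the uniform probability. Let $\xi_1,\dots,\xi_N$ be its coordinate functions. For $\mu\ne\nu$,
$$\|\xi_\mu-\xi_\nu\|^p=\sigma:=2^{p-1}\frac N{N-1}>2^{p-1}.$$
Let $u$ be the constant $1$ if $p\le2$ and the constant $0$ if $p>2$. Then $v=\|\xi_\nu\pm u\|^p$ equals $2^{p-1}$ in the first case and $1$ in the second. Put $\tau=(\sigma-v)^{1/p}>0$.

The space $L_p(\Omega)\oplus_p\mathbb R$ is isometric to some $\ell_p^d$. In it take
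$$x_\nu=(\xi_\nu,0),\qquad c=(u,\tau),\qquad o=(-u,-\tau).$$
All distances among these points equal $\sigma^{1/p}$, except that
$$\frac{\|c-o\|^p}{\sigma}=2^p\Bigl(1-\frac{v-u}{\sigma}\Bigr).$$
This ratio equals $2$ for $p=1$, exceeds $2$ for $1<p\le2$, and exceeds $2^p-2$ for $p>2$. In every case it exceeds $\lambda^p$.

Now move the last coordinate of $o$ slightly toward zero, translate $o$ to the origin, and divide by $\sigma^{1/p}$. ∎

THEOREM 5. *Let $1<p<\infty$ and $1\le\lambda\le\lambda_p$, or let $p\in\{1,\infty\}$ and $1\le\lambda<2$. For all $g\ge2$ and $m\ge1$, there are $g$ clusters of at most $gm+2$ points in some $\ell_p^d$ that are $(1,\lambda)$-separable and have the following property. Every ADC map with fewer than $\lfloor2g/3\rfloor$ subsets of at most $m$ points sends two points of different clusters to the same image.*

*Proof.* Apply Lemma 3 with the even number $N\in\{gm,gm+1\}$. Note that $a<\|c\|<2$. Choose $\Lambda$ so large that $(2/\Lambda)^p\le1-a^p$.

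Arrange the clusters in levels $h=1,\dots,\lceil g/3\rceil$, with three to a level except possibly the last. A cluster of level $h$ is a copy of $\{c,x_1,\dots,x_N\}$ multiplied by $\Lambda^h$. Give every cluster its own block of coordinates, so that
$$\|x-y\|^p=\|x\|^p+\|y\|^p\qquad\text{for }x,y\text{ in different clusters}.$$
A cluster of level $h$ has radius $\Lambda^h$ about its center, and all other points are farther than $\lambda\Lambda^h$ from that center. The clusters are thus $(1,\lambda)$-separable.

A point $y$ of level below $h$ has $\|y\|^p\le(1-a^p)\Lambda^{hp}$. A point of level at least $h$ has $\|y\|^p\ge a^p\Lambda^{hp}\ge(1-a^p)\Lambda^{hp}$. Consequently a satellite $x$ of a cluster $C$ of level $h$ is at distance

- exactly $\Lambda^h$ from the other points of $C$;
- at most $\Lambda^h$ from every point of a lower level;
- at least $\Lambda^h$ from all remaining points.

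For a subset $D$, let $h(D)$ be the lowest level it meets, and let $\mu(D)$ be the least norm of its points. This least norm is attained at level $h(D)$. If $x\notin D$, it follows that
$$\operatorname{dist}(x,D)^p=\begin{cases}\Lambda^{hp}&\text{if }h(D)=h\text{ and }D\cap C\ne\emptyset,\\[2pt] a^p\Lambda^{hp}+\mu(D)^p&\text{otherwise.}\end{cases}$$
On the unused satellites of level $h$, the coordinate defined by $D$ is therefore constant unless $h(D)=h$. If $h(D)=h$, it takes at most two values.

With fewer than $g$ subsets of size at most $m$, every cluster has an unused satellite. To give these satellites distinct images, a level $h$ with three clusters needs two subsets with $h(D)=h$, and a level with two clusters needs one. Summing over the levels gives $\lfloor2g/3\rfloor$. ∎

## MULTIPLE CLUSTERS AT THE THRESHOLD

At $\lambda=\lambda_p$ the constant $\frac23$ in the last example is best possible.

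THEOREM 6. *Let $1<p<\infty$. Any $(k,\lambda_p)$-separable clusters in $\ell_p^d$ have linearly separable images under an ADC map with at most $2g/3+O(\log g)$ subsets of size $(gk)^{O(1)}$.*

*Proof.* Put $q=\lambda_p^{1/8}>1$. List the clusters in order of nondecreasing radius, and break the list wherever $r_{j+1}>qr_j$. Call the pieces *runs*.

*Separating clusters within a run.* A *packet* is a set of at most nine consecutive clusters of one run. Its radii satisfy $r_{\max}\le\lambda_pr_{\min}$. Take any nonempty subfamily of a packet. The distance to the union of its witnesses is at most $r_{\max}$ on the subfamily, and exceeds $\lambda_pr_{\min}$ on the rest of $X$. One coordinate therefore separates the subfamily from all other clusters.

A run of $v\le9$ clusters is a single packet. Give its clusters distinct binary words of length $\lceil\log_2v\rceil$. For each position, use one coordinate for the subfamily with digit 1.

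A longer run can be divided into packets of sizes $v$ between 5 and 9. In each packet do the same with distinct *nonzero* words of length $\lceil\log_2(v+1)\rceil$. Each of its clusters is then also separated from every cluster outside the packet.

We have $\lceil\log_2v\rceil\le2v/3$ for $1\le v\le9$, and $\lceil\log_2(v+1)\rceil\le2v/3$ for $5\le v\le9$. So at most $2g/3$ coordinates separate every two clusters of the same run, by hyperplanes that split no cluster.

*Separating the runs.* Fix $\theta\in(1/q,1)$ and take $\kappa$ from Lemma 2(b). Since $q\theta>1$, there is a positive integer $T=T(p)$ with
$$q(\kappa\theta T-2)\ge\kappa T+2.\tag{6}$$
Take the chain of Lemma 2(b) with $\eta=1/T$.

Label the runs in increasing order by binary numbers with $\lceil\log_2g\rceil$ digits. For each position at which both digits occur, let $A$ be the union of the runs with digit 0 and $B$ the union of the others. With $a_t,b_t$ as in (5), put
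$$G=\sum_{t=0}^{T-1}\bigl((1+\kappa)a_t-b_t\bigr).$$

On a cluster $C_i\subset A$ we have $a_t\le r_i$, and (4) gives $b_t\ge a_{t+1}-r_i/T$. Hence
$$G\le\kappa Tr_i+(a_0-a_T)+r_i\le(\kappa T+2)r_i.$$
On a cluster $C_j\subset B$ we have $b_0\le r_j$, and (4) gives $(1+\kappa)a_t\ge b_{t+1}+(\kappa\theta-1/T)r_j$. Hence
$$G\ge(b_T-b_0)+(\kappa\theta T-1)r_j\ge(\kappa\theta T-2)r_j.$$

Among runs whose labels agree in all earlier positions, those in $A$ precede those in $B$. Their clusters $C_i\subset A$ and $C_j\subset B$ satisfy $r_j>qr_i$. By (6), every value of $G$ on the former is smaller than every value on the latter.

Successive cuts therefore isolate the runs, using at most $2T\lceil\log_2g\rceil$ further coordinates. The hyperplanes of the first part then isolate the clusters. Every subset used lies in $P_T$, which has $(gk)^{O(1)}$ points. ∎

## DISCUSSION

Cowen and Priebe passed from $k$-clusterable to $k$-separable data when they turned to multiple clusters, because the weaker notion was cleaner to generalize. For bounded subsets this choice accounts for the whole gap in their theorem. Their lower bound is the exact value of $f$ under the first hypothesis, and their upper bound is the exact value under the second.

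The results also bear on Steele's question, although they do not give a norm-invariant definition of a cluster. The factor 2 is the least one that guarantees logarithmic dimension in every norm. Among the $\ell_p$ norms, the Euclidean norm has the smallest threshold.

The radii in Theorem 5 grow geometrically, and for fixed $\lambda>1$ many scales are necessary. If the radii lie in $J$ intervals of the form $[r,\lambda r]$, the packet argument gives full separability with $J\lceil\log_2(g+1)\rceil$ coordinates.

Three questions remain. For $1<\lambda<\lambda_p$ we know only that $f$ lies between $\lfloor2g/3\rfloor$ and $g-1$, and the leading constant is open. For $\lambda_p<\lambda<2$ we do not know whether $f^*$ is also $(1+o(1))\log_2g$. Finally, our subsets are chosen with the labels in hand, and it would be useful to know how much of the shielding can be done by random sampling.
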